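\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Exact Variable Selection by Gaussian Process Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotone response surface often depends on only a few of the recorded covariates. Lin and Dunson proposed to impose monotonicity by projecting either a Gaussian process prior or its posterior, and obtained the same rates for both. We show that with irrelevant covariates the two methods differ polynomially. Projection turns a single Gaussian process, even an isotropic one, into a variable selection prior. If the truth is smooth enough and strictly increasing in its relevant covariates, the posterior identifies them exactly and merges in total variation with a Gaussian posterior that knows them. A projected Mat\'ern prior with random amplitude adapts to both the smoothness and the relevant set, and its tempered posterior attains the minimax rate without logarithmic loss. In contrast, no sequence of centred Gaussian priors with bounded variance adapts to the relevant set when the posterior is projected.
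\end{abstract}

\section{Introduction}

In studies of multiple exposures one may know that no exposure lowers the risk, without knowing which of them raise it. The regression function is then monotone in $p$ covariates but depends on an unknown subset $S$ of size $s$. One would like to recover $S$ and to estimate at the $s$-dimensional rate. We prove that a Gaussian process prior can do both once it is projected onto the monotone functions, although it has no inclusion indicators or covariate-specific length scales.

On the frequentist side, Chatterjee et al.\ (2018) and Han et al.\ (2019) show that isotonic least squares adapts to irrelevant covariates, but only partly when $p\ge3$. Deng \& Zhang (2020) obtain adaptation up to logarithms with a block estimator. These results assume no smoothness. They concern risk, and give neither exact selection nor faster rates for smooth functions.

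In the Bayesian literature, Lin \& Dunson (2013) introduced the projection of a Gaussian process prior and that of its posterior. Later work has mostly followed the second proposal (Chakraborty \& Ghosal, 2021; Astfalck et al., 2026), with the multivariate $L_1$ rate $n^{-1/(2+p)}$ due to Wang \& Ghosal (2023). Low-dimensional structure has instead been built into the prior, by Saarela \& Arjas (2011) and Kim \& Mak (2026) for monotone functions, and by Bhattacharya et al.\ (2014) and Yang \& Tokdar (2015) for Gaussian processes. Jiang \& Tokdar (2021) prove selection consistency with inclusion indicators, for growing $p$ and truths of limited smoothness. Total variation approximations by an oracle posterior are known in sparse linear models (Castillo et al., 2015). That projection puts mass on lower-dimensional sets is familiar in finite dimensions (Dunson \& Neelon, 2003; Xu et al., 2022).

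The rate theorems of Lin \& Dunson use the continuity of the projection to inherit rates from the unconstrained process. They leave two questions open: (1) how much can the constraint gain; (2) does it matter whether one projects before or after conditioning? Take a Mat\'ern process of smoothness $5/2$ with $p=20$, and an infinitely differentiable function of one covariate with positive derivative. The inherited rate is $n^{-0.10}$. By Theorem \ref{th-lower} the projected posterior contracts no faster than $n^{-0.14}$. By Theorem \ref{th-oracle} and Corollary \ref{cor}, the ordinary posterior under the projected prior finds the covariate and contracts at rate $n^{-0.48}$. All proofs are in the Appendix.

\section{Gaussian process projections and irrelevant covariates}

Let $\mathcal X=[0,1]^p$, with $p\ge2$ fixed. Write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L_2(\mathcal X)$, and $|A|$ for the volume of a set. Let $\M\subset L_2$ be the closed convex cone of coordinatewise nondecreasing functions. The projection $F=P_w$ of $w$ onto $\M$ is characterized by
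\begin{equation}\label{eq-proj}
F\in\M,\qquad \ip{w-F}{F}=0,\qquad \ip{w-F}{G}\le0\quad(G\in\M).
\end{equation}
We use its right-continuous version. The map $w\mapsto P_w$ is positively homogeneous and $1$-Lipschitz in $L_2$, and $\|P_w\|_\infty\le\|w\|_\infty$.

Fix a nonempty $S\subset\{1,\ldots,p\}$ of size $s$. Let $E_j$ denote integration over $x_j$, and let $\bar g=(\prod_{j\notin S}E_j)g$, a function of $x_S$. Let $\I\subset L_2$ consist of the functions that are nondecreasing in each $x_j$ with $j\notin S$. Define $h(x)=\sum_{j\notin S}(x_j-1/2)$ and
\[
C_0=\{v\in C(\mathcal X):\bar v=0\},\qquad \K=\{v\in C_0:\ip vg\le0\text{ for all }g\in\I\}.
\]

\begin{lemma}\label{lem-cone}
\begin{itemize}
\item[(1)] If $g\in\I$, then $\|g-\bar g\|_1\le4\ip gh$.
\item[(2)] If $v\in C_0$ and $\|v+h\|_\infty\le1/4$, then $v\in\K$.
\item[(3)] If $w-\bar w\in\K$, then $P_w=P_{\bar w}$, and this is a function of $x_S$ alone.
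\end{itemize}
\end{lemma}

Thus the pre-image of a function of $x_S$ contains a translate of an open subset of $C_0$. Lin \& Dunson observed that a pre-image may contain an element smoother than its projection. The gain here comes from the size of the pre-image.

Let $w$ be a centred Gaussian process with continuous paths and reproducing kernel Hilbert space $\HH$. Put $u=\bar w$ and $v=w-\bar w$. We call $u$ the marginal process; its Hilbert space is $\HH_S=\{\bar g:g\in\HH\}$. Its concentration function at a function $F_0$ of $x_S$ is
\[
\phi_S(\epsilon)=\inf\{\|g\|_\HH^2:\|\bar g-F_0\|_\infty\le\epsilon\}-\log\pr(\|u\|_\infty\le\epsilon).
\]

\textbf{Condition A.} The function $h$ is a uniform limit of elements of $\HH\cap C_0$.

This holds if $\HH$ contains the affine functions, as in both examples below. It also holds for the squared exponential kernel: take products of univariate elements that approximate $1$ and $x_j-1/2$, the latter with integral zero.

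\begin{lemma}\label{lem-mass}
Under Condition A there is a constant $C$ such that, for every $F_0\in\M$ depending only on $x_S$ and every $\epsilon>0$,
\[
\pr(\|P_w-F_0\|\le2\epsilon)\ge\exp[-C\{1+\phi_S(\epsilon)\}].
\]
The same $C$ serves for all the processes $\tau w$, $\tau>0$.
\end{lemma}

\begin{example}\label{ex-mat}
The isotropic Mat\'ern process of smoothness $\nu>0$ has spectral density proportional to $(\gamma+|\lambda|^2)^{-a}$, where $a=\nu+p/2$ and $\gamma>0$. Here $\HH$ is the Sobolev space $H^a(\mathcal X)$. The spectral density of $u$ is obtained by integrating out $\lambda_{S^c}$ against the squared modulus of the Fourier transform of the indicator of the cube, so it is of order $(1+|\lambda_S|^2)^{-a}$. This is the order for an $s$-variate Mat\'ern process of smoothness
\[
\nu_S=\nu+(p-s)/2 .
\]
Hence $u$ has $C^b$ paths for $b<\nu_S$. Moreover $-\log\pr(\|u\|_\infty\le\epsilon)\lesssim\epsilon^{-s/\nu_S}$, by Anderson's inequality and the same bound for the Mat\'ern process (van der Vaart \& van Zanten, 2011, Lemma 3).
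\end{example}

\begin{example}\label{ex-anova}
For $A\subset\{1,\ldots,p\}$ let $W_A$ be independent Mat\'ern processes of smoothness $\beta$ in the variables $x_A$, with $W_\emptyset$ standard normal. Put $w=\sum_A\prod_{j\in A}(I-E_j)W_A$. For every $S$, the process $u$ is the sum over $A\subset S$, so $u$ and $v$ are independent.
\end{example}

\section{Bayesian inference with irrelevant covariates}

\subsection{Model and notation}

The data $\D$ consist of $n$ independent pairs with
\[
y_i=F(x_i)+\xi_i,\qquad x_i\text{ uniform on }\mathcal X,\qquad\xi_i\sim N(0,1)\text{ independent of }x_i.
\]
The true function is $F_0$, and $\ell(F)$ is the log likelihood ratio of $F$ to $F_0$. For a prior $\Pi$ and $0<\rho\le1$, let $\Pi_\rho(dF\mid\D)\propto e^{\rho\ell(F)}\Pi(dF)$. This is the ordinary posterior $\Pi(\cdot\mid\D)$ if $\rho=1$, and a tempered posterior otherwise. The Hellinger distance satisfies
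\[
d_H^2(F,F_0)=\int[1-\exp\{-(F-F_0)^2/8\}]\asymp\int\min\{(F-F_0)^2,1\}.
\]
For $\beta\ge1$, let $\M_S^\beta(L)$ be the set of monotone functions of $x_S$ whose H\"older norm of order $\beta$ is at most $L$; order one means Lipschitz. The minimax rate on this set is $n^{-\beta/(2\beta+s)}$, because the hypotheses of Stone (1982) become monotone when a linear function is added.

\subsection{Projecting the prior}

Let $\Pi$ be the law of $P_w$. The \emph{oracle posterior} $\Pi^*(\cdot\mid\D)$ is the Gaussian posterior obtained by regressing on $x_S$ alone, with the marginal process $u$ as the prior. Our main result is the following.

\begin{theorem}\label{th-oracle}
Let $1\le s<p$ and $b=2s^2+7s+2$. Suppose that Condition A holds, that $w$ has $C^1$ paths and that $u$ has $C^b$ paths. Let $F_0\in C^b$ be a function of $x_S$ with $\partial_jF_0>0$ on $\mathcal X$ for $j\in S$. Assume that either
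\begin{itemize}
\item[(i)] $F_0\in\HH_S$, or
\item[(ii)] $u$ and $v$ are independent, and $\phi_S(\epsilon)\lesssim\epsilon^{-s/b}$ as $\epsilon\to0$.
\end{itemize}
Then, in probability,
\[
\|\Pi(\cdot\mid\D)-\Pi^*(\cdot\mid\D)\|_{TV}\to0,
\]
and the posterior probability that $F$ depends on exactly the covariates in $S$ tends to one.
\end{theorem}

The value of $b$ is not optimized. What matters is that it does not involve $p$, and that $w$ itself need only be $C^1$.

\begin{corollary}\label{cor}
Let $s$, $b$ and $F_0$ be as in Theorem \ref{th-oracle}.
\begin{itemize}
\item[(1)] In Example \ref{ex-mat}, let $\nu>1$, $\nu_S>b$ and $F_0\in H^a$. Then the theorem applies, and the posterior contracts in $L_2$ at rate $n^{-\nu_S/(2\nu+p)}$.
\item[(2)] In Example \ref{ex-anova}, let $\beta>b$ and $F_0\in\M_S^\beta(L)$. Then the theorem applies, and the posterior contracts in $L_2$ at the minimax rate $n^{-\beta/(2\beta+s)}$.
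\item[(3)] In case (i) of the theorem, let $x$ be an interior point with $\operatorname{var}u(x)>0$. The coverage of the equal-tailed $1-\alpha$ credible interval for $F(x)$ has lower limit at least $1-\alpha$.
\end{itemize}
\end{corollary}

For fixed $\nu$ and $s$, the exponent in (1) increases to $1/2$ as irrelevant covariates are added, while the inherited exponent $\nu/(2\nu+p)$ decreases to zero. The next theorem needs neither high smoothness nor strict monotonicity. The Gamma prior on the precision is the one used in the computations of Lin \& Dunson.

\begin{theorem}\label{th-rates}
Let $\beta\ge1$, and let $\Pi$ be either
\begin{itemize}
\item[(a)] the law of $P_{\tau w}$, with $w$ as in Example \ref{ex-mat}, $\nu+p/2>\beta$, and $\tau^{-2}$ an independent Gamma variable, or
\item[(b)] the law of $P_w$, with $w$ as in Example \ref{ex-anova}.
\end{itemize}
Let $S$ be any nonempty set, $\epsilon_n=n^{-\beta/(2\beta+s)}$ and $M_n\to\infty$. The following hold uniformly over $F_0\in\M^\beta_S(L)$.
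\begin{itemize}
\item[(1)] For $0<\rho<1$, $E\,\Pi_\rho\{d_H(F,F_0)>M_n\epsilon_n\mid\D\}\to0$.
\item[(2)] The Kullback--Leibler risk of the ordinary posterior predictive density, averaged over the sample sizes $0,\ldots,n-1$, is $O(\epsilon_n^2)$.
\item[(3)] $E\,\Pi\{d_H(F,F_0)>M_nn^{-1/(2+s)}(\log n)^{p/2}\mid\D\}\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
Prior (a) depends on none of $n$, $S$ and $\beta$. By (3), its ordinary posterior is minimax up to logarithms for $\beta=1$. We have not proved (1) with $\rho=1$ for general $\beta$. Growing $p$, dependent covariates and unknown error variance are also not treated.
\end{remark}

\subsection{Projecting the posterior}

Now let $\widetilde\Pi(\cdot\mid\D)$ be the law of $P_w$ when $w$ is drawn from the unconstrained Gaussian posterior, with any fixed $0<\rho\le1$. We say that it contracts \emph{no faster than} $r_n$ at $F_0$ if $\liminf E\,\widetilde\Pi\{d_H(F,F_0)\ge cr_n\mid\D\}>0$ for some $c>0$.

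\begin{theorem}\label{th-lower}
Let $p\ge3$.
\begin{itemize}
\item[(1)] In Example \ref{ex-mat}, $\widetilde\Pi$ contracts no faster than $n^{-(\nu+1)/(2\nu+p)}$ at every $F_0\in\M\cap H^a$.
\item[(2)] Take any sequence of centred continuous Gaussian priors whose variances are bounded uniformly in $x$ and $n$. Let $\beta\ge1$ and $n^{-\beta/(2\beta+p)}\le r_n\to0$. If $E\,\widetilde\Pi\{d_H(F,F_0)>r_n\mid\D\}\to0$ uniformly over $\M^\beta_{\{1,\ldots,p\}}(L)$, then at $F_0=0$ it contracts no faster than $n^{-1/2}r_n^{-(p-2)/(2\beta)}$.
\end{itemize}
\end{theorem}

Suppose that a projected posterior in (2) is minimax for $p$ covariates, even up to a factor $n^{o(1)}$. Its rate on $\M_S^\beta(L)$, which contains $0$, is then at best $n^{-(\beta+1)/(2\beta+p)-o(1)}$. This is polynomially slower than minimax when $p>s+2+s/\beta$. Yet by Theorem \ref{th-rates}(1), the one fixed Gaussian process of Example \ref{ex-anova} is minimax for all $S$ when it is projected first. Lower bounds over all Gaussian priors, such as those of Giordano et al.\ (2022), use the linearity of the posterior mean and do not cover projected posteriors.

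\section{Posterior computation}

Under the projected prior, the posterior of $w$ has density proportional to $\exp\{\ell(P_w)\}$ with respect to its Gaussian law. Samplers for latent Gaussian models therefore apply, with no moves between models. The inclusion probability of a covariate is the fraction of projected draws that depend on it. The price is one projection per likelihood evaluation, and on a grid its cost grows exponentially with $p$ (Kim \& Mak, 2026). Our results concern the exact posterior, and we make no claim about mixing times or finite-sample performance.

\appendix
\section{Proofs}

We use three facts about a centred Gaussian element $w$; for the first and third see Ghosal \& van der Vaart (2017).
\begin{itemize}
\item[(G1)] For $g\in\HH$ and symmetric $A$, $\pr(w\in g+A)\ge\exp(-\|g\|_\HH^2/2)\pr(w\in A)$.
\item[(G2)] For closed symmetric convex $A$ and $A'$, $\pr(w\in A\cap A')\ge\pr(w\in A)\pr(w\in A')$ (Royen, 2014).
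\item[(G3)] An almost surely finite measurable seminorm of $w$ has sub-Gaussian tails.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem-cone}]
For $g=1_{[t,1]}$ on $[0,1]$ we have $\|g-\int g\|_1=2t(1-t)=4\int g(z)(z-1/2)\,dz$. Taking mixtures and limits gives $\|g-E_jg\|_1\le4\ip g{x_j-1/2}$ for $g\in\I$ and $j\notin S$. The $E_j$ are contractions of $L_1$, so telescoping gives (1). In (2), $\ip vg=\ip{v+h}{g-\bar g}-\ip hg\le0$ by (1).

For (3), let $F$ be the projection of $\bar w$ onto the monotone functions of $x_S$. For $G\in\M$,
\[
\ip{w-F}G=\ip{\bar w-F}{\bar G}+\ip{w-\bar w}G\le0,
\]
with equality at $G=F$. Hence $F=P_w$, and likewise $F=P_{\bar w}$.
\end{proof}

Under Condition A, fix $h_0\in\HH\cap C_0$ with $\|h_0+h\|_\infty\le1/8$. The ball of radius $1/8$ about $h_0$ in $C_0$ lies in $\K$.

\begin{proof}[Proof of Lemma \ref{lem-mass}]
Choose $R$ with $\pr(\|v\|_\infty\le R)\ge1/2$, and let $A=\{w:\|\bar w\|_\infty\le\epsilon,\ \|w-\bar w\|_\infty\le R\}$. By (G2), $\pr(A)\ge\pr(\|u\|_\infty\le\epsilon)/2$. Let $g\in\HH$ satisfy $\|\bar g-F_0\|_\infty\le\epsilon$, and put $\lambda=8(R+2\|g\|_\infty)\lesssim1+\|g\|_\HH$. If $w\in g+\lambda h_0+A$, then $w-\bar w\in\K$, so
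\[
\|P_w-F_0\|=\|P_{\bar w}-F_0\|\le\|\bar w-F_0\|\le2\epsilon .
\]
Now use (G1). For $\tau w$, apply the result to $F_0/\tau$ and $\epsilon/\tau$.
\end{proof}

\subsection*{Three auxiliary lemmas}

The first lemma is standard.

\begin{lemma}\label{lem-evid}
If $\Pi(\|F-F_0\|\le\epsilon)\ge e^{-Cn\epsilon^2}$ and $n\epsilon^2\ge1$, then the negative part of $\log\int e^{\rho\ell}d\Pi$ has expectation at most $(C+2)n\epsilon^2$.
\end{lemma}

\begin{proof}
Restrict the integral to the ball and apply Jensen's inequality. On the ball, $E|\ell(F)|\le n^{1/2}\epsilon+n\epsilon^2/2$.
\end{proof}

The usual sieves for $w$ have $p$-dimensional entropy, so we build tests from monotonicity instead. The dyadic refinement near the boundary is in the spirit of Chatterjee et al.\ (2018).

\begin{lemma}\label{lem-test}
Let $F_0\in\M_S^1(L)$ and $N\to\infty$. Let $\mathcal E_n$ be the set of $F\in\M$ such that
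\[
|\{|F-F_0|>t\}|\le C\,\frac{N+t^{-s}\log^pn}{nt^2}\qquad(0<t\le1).
\]
If $C=C(p,L)$ is large enough, then $\int_{\mathcal E_n^c}e^\ell d\Pi\le e^{-2N}$ with probability $1-O(e^{-N})$, for every prior $\Pi$ on $\M$.
\end{lemma}

\begin{proof}
It suffices to treat $t\in\{1,1/2,1/4,\ldots\}$ and, by symmetry, the sets $\{F-F_0>t\}$. In each coordinate take the intervals $[1-2^{-k},1-2^{-k-1})$, $0\le k\le\log_2n$. For coordinates in $S$, cut each interval into $\lceil C'/t\rceil$ equal parts. This gives $J$ boxes, with $1/t\le J\lesssim t^{-s}\log^pn$. The successor of a box is the next box in every coordinate, and has at least $2^{-p}$ times its volume. Boxes with a successor cover all but $O(1/n)$ of $\mathcal X$.

Take $C'$ large. If $F-F_0>t$ somewhere in a box, then $F-F_0\ge t/2$ throughout its successor. Hence $F-F_0\ge t/2$ on a union $R$ of boxes with $|R|\ge2^{-p}|\{F-F_0>t\}|-O(1/n)$.

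Both errors of the likelihood ratio test of $F_0$ against $F_0+(t/2)1_R$ are at most the Hellinger affinity, which is at most $\exp(-n|R|t^2/33)$. The test uses only observations in $R$ and is increasing in their responses. Its type II bound therefore holds whenever $F-F_0\ge t/2$ on $R$. Reject if any such test with $n|R|t^2/33\ge J+3N$ rejects. The type I error is at most $\sum_t2^Je^{-J-3N}\lesssim e^{-3N}$, and the type II error on $\mathcal E_n^c$ is at most $e^{-3N}$. Fubini's theorem and Markov's inequality finish the proof.
\end{proof}

For the third lemma, consider the unconstrained $\rho$-posterior of a centred Gaussian process with variance at most $R_0$. Give $\HH$ the norm $\|g\|_*^2=\|g\|_\HH^2+\rho\sum g(x_i)^2$. Let $k_\Lambda$ represent a bounded linear functional $\Lambda$ on $C(\mathcal X)$ in this norm. By the conjugacy formulae, the posterior of $\Lambda w$ is normal with mean $\rho\sum k_\Lambda(x_i)y_i$ and variance $\sigma^2(\Lambda)=\|k_\Lambda\|_*^2$. For $F_0\in\HH$, the error of this mean is
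\begin{equation}\label{eq-err}
-\ip{k_\Lambda}{F_0}_\HH+\rho\sum k_\Lambda(x_i)\xi_i,
\end{equation}
and given the design the second term has variance at most $\sigma^2(\Lambda)$. Write $\sigma(g)$ when $\Lambda=\ip\cdot g$. Let $Tg$ be the posterior mean for the responses $g(x_i)$; it minimizes $\|f\|_\HH^2+\rho\sum(f-g)^2(x_i)$.

\begin{lemma}\label{lem-gauss}
For continuous $g$ and $F_0\in\HH$, with $w$ drawn from the posterior,
\begin{gather*}
E(\Lambda w-\Lambda F_0)^2\le(2+\|F_0\|_\HH^2)E\sigma^2(\Lambda),\qquad E\sigma^2(g)\le(R_0+1/\rho)\|g\|^2/n,\\
\ip{Tg}g\le\sigma(g)\Big\{\sum g(x_i)^2\Big\}^{1/2},\qquad E\|Tg-g\|^2\le(1+R_0)^2\|g\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq-err}, and the third from the Cauchy--Schwarz inequality. For the second, $E\sigma^2(g)$ is the Bayes risk for $\ip wg$ when the error variance is $1/\rho$, so it is at most the risk of $n^{-1}\sum g(x_i)y_i$. For the fourth, let $T'$ use an additional design point $x_{n+1}$. The one-step updating formula gives $|g-Tg|(x_{n+1})\le(1+R_0)|g-T'g|(x_{n+1})$. Also $\sum_{i\le n+1}(g-T'g)^2(x_i)\le\sum_{i\le n+1}g(x_i)^2$. Take expectations and use exchangeability.
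\end{proof}

\subsection*{Proof of Theorem \ref{th-oracle}}

The difficulty is that the prior also charges functions which are nearly, but not exactly, constant in $x_{S^c}$. Tests cannot remove them. We show that their integrated likelihood is at most a bounded multiple of the oracle's, restricted to an event of vanishing probability.

\emph{Notation.} Fix $\kappa$ with $4s^2+11s+4<1/\kappa<4s^2+12s+4$, and put
\begin{gather*}
K=\lceil n^\kappa\rceil,\qquad N=K^s,\qquad\epsilon=(N/n)^{1/2},\\
B=\epsilon^{1/(s+2)},\qquad r=N^{1/2}K^{-b},\qquad\delta=N^{1/2}\epsilon B\log^pn .
\end{gather*}
The two bounds on $\kappa$ give
\begin{equation}\label{eq-scales}
n\epsilon r=n^{1/2}K^{s-b}\to0,\qquad n\epsilon K^{1+s/2}\delta=KN^2B\log^pn\to0 .
\end{equation}
In particular $r=o(\epsilon/N)$, $N^2B\to0$ and $N^6\epsilon\to0$.

Let $V$ be the tensor product splines in $x_S$ of degree $b$ on $K$ equal intervals, and let $Q$ be the orthogonal projection onto $V$. For $g\in V$ we have $\|g\|_\infty+K^{-1}\|\nabla g\|_\infty\lesssim K^{s/2}\|g\|$. Every $C^b$ function $g$ of $x_S$ is $g_1+g_2$, with $g_1\in V$ and $\|g_2\|_\infty+K^{-1}\|\nabla g_2\|_\infty\lesssim K^{-b}\|g\|_{C^b}$ (Schumaker, 2007). Let $\psi=(\psi_1,\ldots,\psi_D)$ list an orthonormal basis of $V$, followed by $\psi_D=h/\|h\|$. Then $D\asymp N$ and $\sup|\psi|\lesssim N^{1/2}$. Put $t(g)=n^{1/2}\int g\psi$.

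In this proof $\Pi$ denotes the law of $w$. Let $I_n=\int e^{\ell(u)}d\Pi$ and $\Pi^*=e^{\ell(u)}\Pi/I_n$, so that the law of $u$ under $\Pi^*$ is the oracle posterior.

The bound $\phi_S(z)\lesssim z^{-s/b}$ holds also in case (i). Indeed, a $C^b$ ball of probability at least $1/2$ is covered by $\exp(Cz^{-s/b})$ uniform balls of radius $z$, and the centred ball is the most probable. Since $n^{s/(2b+s)}=o(N)$, (G1) and Lemma \ref{lem-evid} give $I_n\ge e^{-N}$ with probability tending to one. Define
\begin{gather*}
\mathcal U=\{u:\|u\|_{C^b}\le C_1N^{1/2}\},\\
\mathcal W=\{w:u\in\mathcal U,\ \|w\|_{C^1}\le C_1N^{1/2},\ P_w\in\mathcal E_n\}.
\end{gather*}
For large $C_1$, (G3) and Lemma \ref{lem-test} give
\begin{equation}\label{eq-sieve}
\int_{u\notin\mathcal U}e^{\ell(u)}d\Pi+\int_{\mathcal W^c}e^{\ell(P_w)}d\Pi=O_P(e^{-2N})=o_P(I_n).
\end{equation}

Write $F=P_w$ and $\Delta=F-F_0$. On $\mathcal W$ we have $\|\Delta\|_\infty\lesssim N^{1/2}$, and $|\{|\Delta|>z\}|\lesssim\epsilon^2z^{-s-2}\log^pn$ for $z\le1$. Integrate over $z$, and then use $\Delta^2\le B^2+2\|\Delta\|_\infty(|\Delta|-B/2)_+$. This gives
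\begin{equation}\label{eq-tail}
\|(|\Delta|-B/2)_+\|_1\lesssim\epsilon B\log^pn,\qquad\|\Delta\|^2\lesssim B^2+\delta\lesssim B^2 .
\end{equation}
Let $\mathcal G=\{w\in\mathcal W:|t(\Delta)|\le MN^{1/2}\}$, with $M$ to be chosen in Step 3. Finally, let $\K_\eta$ be the set of $v\in C_0$ such that $\ip vg\le\eta\|g\|_{C^1}$ for all $g\in\I\cap C^1$. These closed sets decrease to $\K$ as $\eta\downarrow0$, because $\I\cap C^1$ is dense in $\I$.

\emph{Step 1: the projection nearly preserves the marginal.} We claim that, uniformly on $\mathcal G$ and for some $\eta_n\to0$,
\begin{equation}\label{eq-flux}
\|Q(u-\bar F)\|=o(\epsilon/N),\qquad v\in\K_{\eta_n}.
\end{equation}
Let $c_0=\min_{j\in S}\inf\partial_jF_0$ and $\Xi=\ip{F-w}{F_0}=\ip{w-F}\Delta\ge0$. Suppose that $g\in\I$ is $A$-Lipschitz in each $x_j$, $j\in S$. Then $F_0+c_0g/A\in\M$, so \eqref{eq-proj} gives
\begin{equation}\label{eq-dual}
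\ip{w-F}g\le A\,\Xi/c_0 .
\end{equation}
Taking $g\in V$ yields $\|Q(u-\bar F)\|\lesssim K^{1+s/2}\Xi$. We now bound $\Xi$.

Put $f=F-\bar F=\Delta-\bar\Delta$, which lies in $\I$. By Lemma \ref{lem-cone}(1), $\|f\|_1\le4\ip\Delta h\lesssim\epsilon$. Let $f_1\in\I$ be $f$ truncated to $[-B,B]$. By Jensen's inequality and \eqref{eq-tail},
\[
\|f-f_1\|_1\le2\|(|\Delta|-B/2)_+\|_1\lesssim\epsilon B\log^pn .
\]
Let $\mathcal A$ average a function over cubes in $x_S$ of half-width $2B/c_0$, after even periodic extension. This operator is self-adjoint, preserves $\I$, and contracts $L_1$ and $L_\infty$. Thus
\begin{align*}
\ip{w-F}f={}&\ip{w-F}{\mathcal Af_1}+\ip{w-F}{f-f_1}\\
&+\ip{(I-\mathcal A)(w-F_0)}{f_1}-\ip\Delta{f_1-\mathcal Af_1}.
\end{align*}
The function $\mathcal Af_1$ is $(c_0/2)$-Lipschitz in each $x_j$, $j\in S$, so the first term is at most $\Xi/2$ by \eqref{eq-dual}. The second is $O(\delta)$, since $\|w-F\|_\infty\lesssim N^{1/2}$. The third is $O(N^{1/2}B\epsilon)$, by the $C^1$ bound on $w$. The fourth is at most $2B\|f\|_1+2B\|(|\Delta|-B)_+\|_1$ in absolute value. Hence $\ip{w-F}f\le\Xi/2+O(\delta)$.

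Next, $\|Q\bar\Delta\|\le M\epsilon$, $\|Q(u-F_0)\|\lesssim\epsilon+K^{1+s/2}\Xi$ and $\|(I-Q)(u-F_0)\|\lesssim r$. Therefore
\begin{align*}
\ip{w-F}{\bar\Delta}&=\ip{u-F_0}{\bar\Delta}-\|\bar\Delta\|^2\\
&\le C\epsilon(\epsilon+K^{1+s/2}\Xi)+Cr\|\bar\Delta\|-\|\bar\Delta\|^2\le O(\epsilon^2)+o(1)\,\Xi .
\end{align*}
Adding the two bounds gives $\Xi\lesssim\delta$, and the first part of \eqref{eq-flux} follows from \eqref{eq-scales}. For $g\in\I\cap C^1$, \eqref{eq-dual} gives
\[
\ip vg=\ip{w-F}{g-\bar g}+\ip fg\le C(\delta+\epsilon)\|g\|_{C^1},
\]
which is the second part.

\emph{Step 2: the oracle likelihood.} Let $\Gamma=n^{-1}\sum\psi(x_i)\psi(x_i)^T$. Since $E\|\Gamma-I\|^2\lesssim N^2/n$, the event $\Omega=\{\|\Gamma-I\|\le N^{-2}\}$ has probability tending to one. On $\Omega$ put
\[
\zeta=(n\Gamma)^{-1/2}\sum\xi_i\psi(x_i),\qquad t_n(g)=(n\Gamma)^{-1/2}\sum g(x_i)\psi(x_i).
\]
Off $\Omega$, let $\zeta$ be an independent standard normal vector. Then $\zeta$ is standard normal and independent of the design. We may assume $|\zeta|\le C_2N^{1/2}$, which has probability tending to one. Put $q(t)=\zeta^Tt-|t|^2/2$. Let $g^\perp\in\mathbb R^n$ be the residual of $(g(x_i))$ after least squares regression on $(\psi(x_i))$. On $\Omega$,
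\begin{equation}\label{eq-lik}
\ell(F_0+g)=q\{t_n(g)\}+\xi^Tg^\perp-|g^\perp|^2/2 .
\end{equation}

For $u\in\mathcal U$, decompose $g=u-F_0$ as $g_1+g_2$. Then $t_n(g_1)=\Gamma^{1/2}t(g_1)$. Each of $|t_n(g_2)|$, $|t(g_2)|$ and $|g^\perp|$ is $O(n^{1/2}r)=o(N^{-1/2})$. Hence
\[
|t_n(g)-t(g)|\le N^{-2}|t(g)|+o(N^{-1/2}).
\]
The map $g\mapsto g^\perp$ is $n^{1/2}$-Lipschitz for the uniform norm. Given the design, Dudley's entropy bound therefore yields
\[
E\sup_{u\in\mathcal U}|\xi^Tg^\perp|\lesssim n^{1/2}\int_0^{Cr}(N^{1/2}/z)^{s/(2b)}dz\lesssim n\epsilon r\to0 .
\]
Consequently, for every fixed $M'$,
\begin{equation}\label{eq-lan}
\ell(u)=q\{t(u-F_0)\}+o_P(1)
\end{equation}
uniformly on $\mathcal U'=\{u\in\mathcal U:|t(u-F_0)|\le M'N^{1/2}\}$. For large $M'$ we also have $\ell(u)\le-3N+o_P(1)$ uniformly on $\mathcal U\setminus\mathcal U'$. With \eqref{eq-sieve}, this gives $\Pi^*(u\in\mathcal U')\to1$ in probability.

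On $\mathcal U'$ we have $\|u-F_0\|\lesssim\epsilon$ and $\|\nabla(u-F_0)\|_\infty\lesssim K^{1+s/2}\epsilon+Kr\to0$. So for large $n$, every $u\in\mathcal U'$ is strictly increasing in each $x_j$, $j\in S$.

\emph{Step 3: the likelihood of the projection.} Fix $w\in\mathcal W$, and let $U=n^{-1/2}\sum\Delta(x_i)\psi(x_i)-t(\Delta)$. On $\Omega$,
\[
|t_n(\Delta)-t(\Delta)|\le2|U|+N^{-2}|t(\Delta)| .
\]
By \eqref{eq-tail}, each $\Delta\psi_k$ is $O(N)$ and has variance $O(NB^2)$. Fix $A>0$ and put $\lambda=AN^{1/2}D$. Since $\lambda Nn^{-1/2}\to0$, we have $Ee^{\pm\lambda U_k}\le\exp\{O(N^4B^2)\}\to1$. By convexity, for large $n$ and uniformly in $w$,
\begin{equation}\label{eq-mgf}
E\exp(AN^{1/2}|U|)\le D^{-1}\sum_kEe^{\lambda|U_k|}\le3 .
\end{equation}

If $w\in\mathcal G$, concavity of $q$ gives $q\{t_n(\Delta)\}\le q\{t(\Delta)\}+CN^{1/2}|U|+1$. If $w\in\mathcal W\setminus\mathcal G$, then $|t_n(\Delta)|\ge MN^{1/2}/2-2|U|$. With $M=(C_2+1)^2+6$, this gives
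\[
q\{t_n(\Delta)\}\le(C_2+1)^2N/2-N^{1/2}|t_n(\Delta)|\le-3N+2N^{1/2}|U| .
\]
Given the design and $\zeta$, the exponential of the last two terms of \eqref{eq-lik} has mean one. So by \eqref{eq-mgf}, $E\{1_\Omega e^{\ell(P_w)}\mid\zeta\}$ is at most $9e^{q\{t(\Delta)\}}$ on $\mathcal G$, and at most $3e^{-3N}$ on $\mathcal W\setminus\mathcal G$. Fubini's theorem, Markov's inequality given $\zeta$, and \eqref{eq-sieve} now yield
\begin{gather*}
\int_{\mathcal G^c}e^{\ell(P_w)}d\Pi=o_P(I_n),\\
\int_{\mathcal G\cap\{v\notin\K\}}e^{\ell(P_w)}d\Pi\le O_P(1)\int_{\mathcal G\cap\{v\notin\K\}}e^{q\{t(\Delta)\}}d\Pi .
\end{gather*}

On $\mathcal G$, \eqref{eq-flux} shows that the first $D-1$ coordinates of $t(\Delta)$ and of $t(u-F_0)$ are at distance $o(N^{-1/2})$. The last coordinate of $t(u-F_0)$ is zero, and that of $t(\Delta)$ contributes at most $\zeta_D^2/2$ to $q$. Take $M'\ge M+1$. Then $u\in\mathcal U'$ on $\mathcal G$, and by \eqref{eq-lan}, $q\{t(\Delta)\}\le\ell(u)+O_P(1)$ uniformly there. With $\mathcal F=\{v\in\K,\ u\in\mathcal U'\}$, we have proved
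\begin{equation}\label{eq-bad}
I_n^{-1}\int_{\mathcal F^c}e^{\ell(P_w)}d\Pi\le o_P(1)+O_P(1)\,\Pi^*(v\in\K_{\eta_n}\setminus\K).
\end{equation}

\emph{Step 4: the law of $v$ under $\Pi^*$.} Write $v=m(u)+v'$, where $m(u)=E(v\mid u)$ under the prior. Under $\Pi^*$, the element $v'$ is independent of $u$ and keeps its prior law. We claim that there is a fixed $m_0\in C_0$ such that $\Pi^*\{\|m(u)-m_0\|_\infty>z\}\to0$ in probability for each $z>0$. In case (ii), $m=0$.

In case (i), let $z_k(u)$, $k\ge1$, be the standardized Karhunen--Lo\`eve coordinates. They are $L_2$-continuous functionals, and $\|g\|_{\HH_S}^2=\sum z_k(g)^2$ on $\HH_S$. By martingale convergence, $m(u)=\sum z_k(u)m_k$ in $C_0$, almost surely and in mean, where $m_k=E\{z_k(u)v\}$. Let $\omega_J\to0$ be the prior mean of $\|\sum_{k>J}z_k(u)m_k\|_\infty$. Then $\sup_x\sum_{k>J}m_k(x)^2\le4\omega_J^2$, so $m_0=\sum z_k(F_0)m_k$ converges uniformly.

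Given the design, and averaging over the errors, an oracle draw is Gaussian. Its mean $TF_0$ has $\HH_S$ norm at most $\|F_0\|_{\HH_S}$. By \eqref{eq-err}, its covariance is at most twice the prior covariance. Gaussian comparison for finite sums, followed by Fatou's lemma, gives
\[
E\int\Big\|\sum_{k>J}z_k(u)m_k\Big\|_\infty d\Pi^*\le2(1+\|F_0\|_{\HH_S})\,\omega_J .
\]
By Step 2, each $z_k(u)$ concentrates at $z_k(F_0)$. This proves the claim.

Since $h_0\in\HH$, under the prior $w=Zh_0+w'$, with $Z$ nondegenerate normal and independent of $w'$. As $\bar h_0=0$, both $u$ and $v'-Zh_0$ are functions of $w'$. The point $h_0$ is interior to the convex cone $\K\subset C_0$. So every line in the direction $h_0$ enters $\K$, and meets its boundary at most once. For each $g\in C_0$ we therefore have
\[
\pi(g):=\pr(g+v'\in\K)>0,\qquad\pr(g+v'\in\partial\K)=0 .
\]
In particular $\pi$ is continuous. If $g_n\to m_0$ and $g_n+v'\in\K_{\eta_n}\setminus\K$ infinitely often, then $m_0+v'\in\partial\K$. Hence $\pr(g_n+v'\in\K_{\eta_n}\setminus\K)\to0$. By the claim, the right side of \eqref{eq-bad} is $o_P(1)$.

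\emph{Conclusion.} On $\mathcal F$ we have $P_w=P_u=u$, by Lemma \ref{lem-cone}(3). After division by $I_n$, the contribution of $\mathcal F$ to the unnormalized posterior of $F$ is
\[
\pi\{m(u)\}\,1(u\in\mathcal U')\,\Pi^*(du).
\]
This is within $o_P(1)$ of $\pi(m_0)\Pi^*(du)$ in total variation, and $\pi(m_0)>0$. The contribution of $\mathcal F^c$ is $o_P(1)$, so normalizing proves the first assertion. The second follows because every element of $\mathcal U'$ depends on exactly the covariates in $S$. \qed

\subsection*{Proof of Theorem \ref{th-rates}}

Let $K=n^{1/(2\beta+s)}$, so that $\epsilon_n=K^{-\beta}$ and $n\epsilon_n^2=K^s$. For $a>\beta$, a $\beta$-H\"older function can be approximated uniformly within $K^{-\beta}$ by a function of the same variables with $H^a$ norm $O(K^{a-\beta})$. To see this, truncate the Littlewood--Paley expansion of a compactly supported extension at frequencies of order $K$.

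For prior (a), put $\tau_n=K^{\nu_S-\beta}$. If $\tau_n\le\tau\le2\tau_n$, the process $\tau w$ has
\[
\phi_S(\epsilon_n)\lesssim K^{2a-2\beta}/\tau^2+(\tau/\epsilon_n)^{s/\nu_S}\lesssim K^s .
\]
Since $\tau_n$ is a power of $K$ and $\tau_n^{-2}\le K^s$, this range of $\tau$ has prior probability at least $e^{-CK^s}$.

For prior (b), write $F_0=\sum_{A\subset S}\prod_{j\in A}(I-E_j)F_A$, where $F_A=(\prod_{j\notin A}E_j)F_0$. Approximate each $F_A$ in $H^{\beta+\#A/2}$, and multiply the small ball probabilities of the $W_A$. This gives
\begin{equation}\label{eq-phi}
\phi_S(\epsilon)\lesssim\epsilon^{-s/\beta}\qquad(\epsilon\to0).
\end{equation}
In both cases Lemma \ref{lem-mass} gives $\Pi(\|F-F_0\|\le2\epsilon_n)\ge\exp(-Cn\epsilon_n^2)$, so Lemma \ref{lem-evid} applies.

Parts (1) and (2) now follow by known arguments (Zhang, 2006; Bhattacharya et al., 2019; Barron, 1987). For $\rho<1$,
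\[
Ee^{\rho\ell(F)}=\Big[\int\exp\{-\rho(1-\rho)(F-F_0)^2/2\}\Big]^n\le\exp\{-cnd_H^2(F,F_0)\},
\]
so Markov's inequality and Lemma \ref{lem-evid} give (1). By the chain rule, the average in (2) equals $-n^{-1}E\log\int e^\ell d\Pi$, which is $O(\epsilon_n^2)$.

For (3), let $t_0=n^{-1/(2+s)}\ge\epsilon_n$ and $N=nt_0^2\log n$. By Lemmas \ref{lem-evid} and \ref{lem-test}, the posterior concentrates on $\mathcal E_n$. On this set,
\[
d_H^2(F,F_0)\lesssim t_0^2+\int_{t_0}^1t\,|\{|F-F_0|>t\}|\,dt\lesssim t_0^2\log^pn. \qed
\]

\subsection*{Proof of Corollary \ref{cor}}

Part (1) falls under case (i). Part (2) falls under case (ii), by \eqref{eq-phi}. For the rates we use Theorem 2 of van der Vaart \& van Zanten (2011): a Gaussian prior on $C^b[0,1]^s$ with $\phi_S(\epsilon_n)\le n\epsilon_n^2$ and $\epsilon_n\le n^{-s/(4b+2s)}$ has posterior $L_2$ risk $O(\epsilon_n^2)$. For the oracle this gives $n^{-\nu_S/(2\nu_S+s)}$ in (1), where $2\nu_S+s=2\nu+p$, and $n^{-\beta/(2\beta+s)}$ in (2). Theorem \ref{th-oracle} transfers these rates.

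For (3), apply \eqref{eq-err} to the oracle, with $\Lambda$ the evaluation at $x$. The function $g_n=k_\Lambda/\sigma(\Lambda)$ satisfies $\|g_n\|_{\HH_S}^2+\sum g_n(x_i)^2=1$. The unit ball of $\HH_S$ is compact in the uniform norm, so the uniform law of large numbers gives $\|g_n\|\to0$ in probability. Hence $\ip{g_n}{F_0}_{\HH_S}=\sum z_k(g_n)z_k(F_0)\to0$ in probability. By Theorem \ref{th-oracle},
\[
\Pi\{F(x)\le F_0(x)\mid\D\}=\Phi(Z_n)+o_P(1),
\]
where $\Phi$ is the standard normal distribution function and, given the design, $Z_n$ is centred normal with variance at most one. The interval covers $F_0(x)$ whenever this probability lies in $(\alpha/2,1-\alpha/2)$. \qed

\subsection*{Proof of Theorem \ref{th-lower}}

Expectations are over the data and the unconstrained posterior draw $w$. Let $K\to\infty$ be integers with $K^p\le n$. Fix a nonzero smooth $f$, supported in the open unit cube, with $|f|\le1$ and $|\partial_jf|\le1$. Let $f_c$ be its rescaled copy on the cell $c$ of the grid of mesh $1/K$. Put $A_c=(nK^p)^{1/2}\sigma(f_c)$. By Lemma \ref{lem-gauss}, $EA_c^2\lesssim1$.

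We first show that if $\|F_0\|_\HH$ is bounded and
\begin{equation}\label{eq-spread}
K^{-p}\sum_cEA_c\gtrsim1,
\end{equation}
then $\widetilde\Pi$ contracts no faster than $K^{p/2-1}n^{-1/2}$ at $F_0$. The construction is a smooth analogue of the antichain argument of Han et al.\ (2019).

Let $G_0=\sum_jx_j$. For every choice of signs, $G=G_0+K^{-1}\sum\pm f_c$ lies in $\M$. By \eqref{eq-proj}, $\ip{w-F_0}G\le\ip{P_w-F_0}G$. Choosing the best signs gives
\[
(p+1)\|P_w-F_0\|_1\ge\ip{w-F_0}{G_0}+X/K,\qquad X=\sum_c|\ip{w-F_0}{f_c}| .
\]
By \eqref{eq-spread}, $EX\gtrsim(K^p/n)^{1/2}$, and by Lemma \ref{lem-gauss}, $EX^2\lesssim K^p/n$. The Paley--Zygmund inequality gives $X\gtrsim(K^p/n)^{1/2}$ with probability bounded away from zero. Lemma \ref{lem-gauss} also gives $\ip{w-F_0}{G_0}=O_P(n^{-1/2})$, which is negligible as $p\ge3$, and $\|P_w-F_0\|\le\|w-F_0\|=O_P(1)$. The assertion follows from $\|F-F_0\|_1\lesssim d_H(F,F_0)(1+\|F-F_0\|)$.

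\emph{Part (1).} Take $K=\lfloor n^{1/(2a)}\rfloor$. Then $\sigma(f_c)\ge\|f_c\|^2/\|f_c\|_*$, and $E\|f_c\|_*^2\lesssim K^{2a-p}+nK^{-p}\lesssim nK^{-p}$. Jensen's inequality gives \eqref{eq-spread}, and $K^{p/2-1}n^{-1/2}\asymp n^{-(\nu+1)/(2\nu+p)}$.

\emph{Part (2).} Take $K=\lfloor c_3r_n^{-1/\beta}\rfloor$, $F_1=c_1G_0$ and $g=c_2K^{-\beta}\sum\pm f_c$. For small $c_1$ and $c_2$, both $F_1$ and $F_1+g$ lie in $\M^\beta_{\{1,\ldots,p\}}(L)$, whatever the signs. The ratio $r_n/\|g\|$ can then be made as small as we wish through $c_3$.

If $w$ is a posterior draw under the truth $F_1$, then $w'=w+Tg$ is one under $F_1+g$. Let $F$ and $F'$ be their projections, let $\chi$ be truncation to $[-L,L]$, and put $g^*=\chi(F')-\chi(F)$. Both $\chi(F)$ and $F-\chi(F)$ are monotone, so \eqref{eq-proj} forces $\ip{w-F}{\chi(F)}=0$. The same holds for $F'$. Hence $\ip{w-F}{g^*}\le0\le\ip{w'-F'}{g^*}$, and
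\[
\ip{Tg}{g^*}\ge\ip{F'-F}{g^*}\ge\|g^*\|^2 .
\]
By assumption, $\|g^*-g\|\le Cr_n$ with probability tending to one, uniformly in the signs. On this event $\ip{Tg}g\ge(\|g\|-Cr_n)^2-Cr_n\|Tg\|$, and off it $\ip{Tg}g\ge-\|g\|\|Tg\|$. By Lemma \ref{lem-gauss}, $E\|Tg\|^2\lesssim\|g\|^2$. So $E\ip{Tg}g\ge\|g\|^2/2$ for small $c_3$ and large $n$.

Now average over the signs and use Lemma \ref{lem-gauss} again. With $B_c^2=K^pn^{-1}\sum_if_c(x_i)^2$, we obtain
\[
\|f\|^2/2\le\sum_cE\ip{Tf_c}{f_c}\le K^{-p}\sum_cE(A_cB_c).
\]
Since $K^p\le n$, we have $EB_c^4\lesssim1$. H\"older's inequality gives
\[
E(A_cB_c)\le(EA_c)^{1/2}(EA_c^2)^{1/4}(EB_c^4)^{1/4}\lesssim(EA_c)^{1/2},
\]
and \eqref{eq-spread} follows. The $A_c$ depend only on the design, so the first part of the proof applies at $F_0=0$. \qed

\section*{References}
\small

Astfalck, L., Sen, D., Patra, S., Cripps, E. \& Dunson, D. (2026). Posterior projection for inference in constrained spaces. arXiv:1812.05741.

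Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer.

Bhattacharya, A., Pati, D. \& Dunson, D. (2014). Anisotropic function estimation using multi-bandwidth Gaussian processes. \emph{Ann. Statist.} 42.

Bhattacharya, A., Pati, D. \& Yang, Y. (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47.

Castillo, I., Schmidt-Hieber, J. \& van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43.

Chakraborty, M. \& Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. \emph{Electron. J. Statist.} 15.

Chatterjee, S., Guntuboyina, A. \& Sen, B. (2018). On matrix estimation under monotonicity constraints. \emph{Bernoulli} 24.

Deng, H. \& Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.} 48.

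Dunson, D. B. \& Neelon, B. (2003). Bayesian inference on order-constrained parameters in generalized linear models. \emph{Biometrics} 59.

Ghosal, S. \& van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

Giordano, M., Ray, K. \& Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.

Han, Q., Wang, T., Chatterjee, S. \& Samworth, R. J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47.

Jiang, S. \& Tokdar, S. T. (2021). Variable selection consistency of Gaussian process regression. \emph{Ann. Statist.} 49.

Kim, J. \& Mak, S. (2026). Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.

Lin, L. \& Dunson, D. B. (2013). Bayesian monotone regression using Gaussian process projection. arXiv:1306.4041. Later version in \emph{Biometrika} 101 (2014).

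Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48.

Saarela, O. \& Arjas, E. (2011). A method for Bayesian monotonic multiple regression. \emph{Scand. J. Statist.} 38.

Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

van der Vaart, A. \& van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.} 12.

Wang, K. \& Ghosal, S. (2023). Posterior contraction and testing for multivariate isotonic regression. \emph{Electron. J. Statist.} 17.

Xu, M., Zhou, H., Hu, Y. \& Duan, L. L. (2022). Bayesian inference using the proximal mapping: uncertainty quantification under varying dimensionality. arXiv:2108.04851.

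Yang, Y. \& Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} 43.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.

\end{document}
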